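# Bayes optimality of constant volume U-losses without a global minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takenouchi, Eguchi, Murata and Kanamori showed that a minimizer of the constant volume $U$-loss over all discriminant functions is Bayes optimal. We extend their theorem to minimizers over restricted classes and to approximate minimizers, with a necessary and sufficient condition on $U$ in each case. The first extension allows the infimum of the loss to be $-\infty$. The second gives the best possible excess error bound for every $U$ and every number of classes. We then prove that Eta-Boost.M, with exact line search and an explicit stopping rule, is consistent whenever the mislabeling probability is positive.

## 1 Introduction

Boosting builds a classifier by decreasing a convex loss along weak hypotheses [1], and U-Boost generates such losses from a convex function $U$ [2]. Takenouchi et al. [3] introduced the constant volume condition and derived from it Eta-Boost.M, an algorithm for multi-class problems with mislabeling. Their main general result, Theorem 2 of [3], says that a minimizer of the loss over all functions reproduces the posterior distribution and is therefore Bayes optimal. An algorithm does not reach such a minimizer. Multi-class calibration and the large sample behavior of the algorithm were left open in [3].

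Approximate minimizers are the subject of calibration theory [4, 5, 6, 7]. The constant volume loss is a Fenchel–Young loss in the sense of [8]. For such losses, variational expressions of the calibration function and quadratic bounds under strong convexity are given in [9, 10], and a further sufficient condition for calibration is given in [11]. Related regret bounds appear in [12, 13, 14], and the exact bound for the logistic loss is known [15]. The relaxation of the sufficient conditions is raised as a question in [16].

Consistency of boosting was proved in [17, 18, 19]. These arguments use the convergence of the loss to a finite infimum. The Eta-loss, however, is unbounded below, and its infimum can be $-\infty$ even when every label is exposed to mislabeling.

In this paper, we strengthen Theorem 2 of [3] in three ways.

1. We characterize the functions $U$ for which its conclusion holds in the limit along restricted minimizers, for every positive posterior and with no assumption on the infimum (Theorem 1).
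2. We determine the optimal excess error bound and characterize when it is nontrivial (Theorems 2 and 3). In particular, the binary calibration result of [3] does not extend to all $U$ with three or more classes.
3. We compute this bound for the Eta-loss and prove that Eta-Boost.M is consistent under any positive mislabeling probability (Theorems 4 and 5).

If $U$ has a positive slope at $-\infty$, as for the Eta-loss, the first characterization requires at least exponential growth of $U$. With three or more classes, the second requires at most exponential growth.

## 2 Posterior distributions under mislabeling

### 2.1 Formulation

Let $X$ be a feature with distribution $q$, and let $Y\in\{1,\dots,G\}$, $G\ge2$, be its observed label. We write $p(x)=(p(y|x))_y$ for the posterior vector and $p_{\min}(x)$ for its smallest entry. A discriminant function is a measurable map $H$ into $\mathbb R^G$. Its rule $F_H(x)$ selects a largest entry of $H(x)$, with ties broken in a fixed way. The excess error is

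$$\mathcal E(H)=\mathrm E\Big[\max_y p(y|X)-p(F_H(X)|X)\Big].$$

We denote the unit vectors by $e_y$ and put $\mathbf 1=\sum_y e_y$, $\bar p=\mathbf 1/G$, $d=e_1-e_2$ and $\operatorname{osc}z=\max z-\min z$. The argument $X$ is omitted inside expectations.

### 2.2 Mislabeling model

In the model of [3], an original posterior $p^\circ$ is observed as

$$p(x)=(1-G\delta(x))\,p^\circ(x)+\delta(x)\mathbf 1,\qquad 0\le\delta(x)<1/G. \tag{1}$$

The two posteriors have the same Bayes rule. We call $p$ *positive* if $p_{\min}>0$ almost everywhere. This holds in (1) whenever $\delta>0$ almost everywhere. We assume no functional form, lower bound or integrability condition for $\delta$.

## 3 U-loss under the constant volume condition

As in [3], let $U:\mathbb R\to\mathbb R$ have a continuous, positive and strictly increasing derivative $u$. After shifting the argument and the value of $U$, we may assume that $U(0)=0$ and that the volume is $0$. The bias $b(z)$ and the associated model $\pi(z)$ are defined for $z\in\mathbb R^G$ by

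$$\sum_y U(z_y-b(z))=0,\qquad \pi_y(z)=\frac{u(z_y-b(z))}{\sum_k u(z_k-b(z))}.$$

Let $Z=\{z:b(z)=0\}$. Every $z\in Z$ has $\max z\ge0$. The loss of a bounded function $H$ is

$$L(H)=\mathrm E[b(H)-\langle p,H\rangle].$$

Theorem 2 of [3] states that an unrestricted minimizer $H^*$ satisfies $\pi(H^*)=p$ and $\mathcal E(H^*)=0$.

We also define the following quantities, with values in $[0,\infty]$:

$$\sigma(p)=\sup_z\{\langle p,z\rangle-b(z)\},\qquad r(p,z)=b(z)-\langle p,z\rangle+\sigma(p),\qquad R(H)=\mathrm E\,r(p,H).$$

The regret $R(H)$ equals $L(H)-\inf L$ when the infimum is finite.

**Lemma 1.** *(i) The function $b$ is convex, symmetric and continuously differentiable, with $\nabla b=\pi$ and $b(z+c\mathbf 1)=b(z)+c$. It is strictly convex on every line not parallel to $\mathbf 1$. The entries of $\pi(z)$ are ordered as those of $z$.*

*(ii) Suppose that*

$$u(-\infty)=0\quad\text{or}\quad u(\infty)=\infty. \tag{2}$$

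*Then $\pi$ maps $Z$ bijectively onto the positive probability vectors, with a continuous inverse $\zeta$. For such a vector $p$,*

$$r(p,z)\le\langle\pi(z)-p,\;z-\zeta(p)\rangle, \tag{3}$$

*and $r(p,z_n)\to0$ implies $\pi(z_n)\to p$.*

**Proof.** We have

$$b(z)\le t\iff\sum_yU(z_y-t)\le0. \tag{4}$$

Part (i) follows from (4), the strict convexity of $U$ and the implicit function theorem.

For $z\in Z$, the equation $\pi(z)=p$ means that $z_y=u^{-1}(\theta p_y)$ for some $\theta$ in the interval $(u(-\infty)/\min p,\ u(\infty)/\max p)$. The volume $\sum_yU(u^{-1}(\theta p_y))$ is continuous in $(\theta,p)$ and strictly increasing in $\theta$. It tends to $\infty$ at the right end of the interval.

The volume is negative near the left end. Indeed, if $u(-\infty)=0$, all entries tend to $-\infty$. Otherwise $U(-\infty)=-\infty$, and the smallest entry tends to $-\infty$ while the others stay bounded above. Hence there is a unique root, and it is continuous in $p$.

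Since $\nabla b(\zeta(p))=p$, we have $r(p,z)=b(z)-b(\zeta(p))-\langle p,z-\zeta(p)\rangle$. Convexity gives (3). Modulo $\mathbf 1$, the convex function $r(p,\cdot)$ has the unique minimizer $\zeta(p)$, so every minimizing sequence converges to it. □

If (2) fails, the ratios $\pi_y/\pi_k$ are bounded, and some positive posteriors have no minimizer even on a one-point feature space. We also note a consequence of the ordering in (i):

$$\mathcal E(H)\le\mathrm E\|\pi(H)-p\|_1. \tag{5}$$

### 3.1 Restricted minimizers and the associated model

A *sieve* is a sequence of convex classes $\mathcal F_n$ of bounded functions such that $\inf_{f\in\mathcal F_n}\mathrm E\|f-g\|_\infty\to0$ for every bounded $g$. Here $\|\cdot\|_\infty$ is the maximum norm on $\mathbb R^G$.

**Definition 1.** A sequence of bounded functions $H_n$ is *asymptotically stationary* if, for every bounded $g$,

$$\limsup_n\mathrm E\langle\pi(H_n)-p,\;H_n-g\rangle\le0.$$

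A minimizer $H_n$ of $L$ over $\mathcal F_n$ satisfies $\mathrm E\langle\pi(H_n)-p,H_n-f\rangle\le0$ for all $f\in\mathcal F_n$. Since $\|\pi-p\|_1\le2$, minimizers over a sieve are asymptotically stationary. Their behavior is decided by the constant

$$K=\sup_z\{\max z-\langle\pi(z),z\rangle\}.$$

**Theorem 1 (Restricted minimizers).** *Under (2), the following are equivalent.*

*(a) $K<\infty$.*

*(b) For every distribution with a positive posterior, every asymptotically stationary sequence satisfies $\mathrm E\|\pi(H_n)-p\|_1\to0$.*

*(c) For every distribution with a positive posterior, minimizers over any increasing sieve of finite-dimensional linear spaces satisfy $\mathcal E(H_n)\to0$.*

*Condition (a) holds if $U$ is bounded below or if*

$$\limsup_{m\to\infty}U(m)/u(m)<\infty. \tag{6}$$

*When $u(-\infty)>0$, it is equivalent to (6).*

**Proof.** First, we show that (a) implies (b), using a localized form of Minty's monotonicity method [20]. Let $B_M$ be the set on which $p$ is positive and $\|\zeta(p)\|_\infty\le M$. Take $g=\zeta(p)$ on $B_M$ and $g=0$ elsewhere. On $B_M$ we apply (3), and on its complement we use

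$$\langle\pi(z)-p,z\rangle\ge\langle\pi(z),z\rangle-\max z\ge-K.$$

Definition 1 then gives, for any distribution,

$$\limsup_n\mathrm E[r(p,H_n);B_M]\le K\,q(B_M^c). \tag{7}$$

For a positive posterior, the right side tends to $0$ as $M\to\infty$. The left side is nonnegative and nondecreasing in $M$, so it vanishes for every $M$. Thus $r(p,H_n)\to0$ in probability. Lemma 1 and bounded convergence, applied along almost everywhere convergent subsequences, give (b). By (5), (b) implies (c).

Second, we suppose that $K=\infty$ and construct a counterexample to (c). Fix $0<\tau<1/(3G)$. The feature space consists of $[0,1)$, carrying half of the Lebesgue measure, and atoms $a_k,a_k'$ for $k\ge1$. The atoms have total mass $1/2$, and $q(a_k')=q(a_k)/(2G)>0$. The posterior is $\bar p+\tau d$ on $[0,1)$ and $\bar p$ at $a_k$. At $a_k'$ it is a positive vector $p^{(k)}$ chosen below.

Let $W_n$ be the space of functions that are constant on each of the following cells:

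- the dyadic intervals of length $2^{-n}$;
- the single atoms of index less than $n$;
- the pair $\{a_n,a_n'\}$;
- the set of all atoms of index greater than $n$.

We define $H_n$ so that $\pi(H_n)-p$ has mean zero on each cell and $J=\mathrm E\langle\pi(H_n)-p,H_n\rangle$ vanishes.

On the left and right halves of each dyadic interval, put $H_n=\zeta(\bar p+3\tau d)$ and $H_n=\zeta(\bar p-\tau d)$, respectively. The residuals are $\pm2\tau d$, and the intervals contribute to $J$ the amount

$$c_\tau=\frac\tau2\big\langle d,\;\zeta(\bar p+3\tau d)-\zeta(\bar p-\tau d)\big\rangle>0. \tag{8}$$

On the right halves label $2$ is predicted, while the Bayes label is $1$. Therefore $\mathcal E(H_n)\ge\tau/2$.

On each cell of the second or fourth kind, let $H_n$ be $\zeta$ of the mean posterior of the cell. These cells contribute $0$.

On the pair, put

$$H_n(a_n')=z,\qquad H_n(a_n)=z'=\zeta\Big(\bar p-\frac{\pi(z)-p^{(n)}}{2G}\Big).$$

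The residual has mean zero, and the contribution to $J$ is

$$q(a_n')\,\langle\pi(z)-p^{(n)},\;z-z'\rangle. \tag{9}$$

The argument of $\zeta$ has entries at least $1/(2G)$, so $z'$ is bounded uniformly in $z$ and $p^{(n)}$. Choose $z$ with $\max z-\langle\pi(z),z\rangle$ sufficiently large. Then choose a positive $p^{(n)}$ sufficiently close to the unit vector at a largest entry of $z$. This makes (9) less than $-c_\tau$.

For this fixed $p^{(n)}$, the quantity (9) is continuous in $z$ and vanishes at $z=\zeta(p^{(n)})$. Hence some $z$ makes it equal to $-c_\tau$, and then $J=0$.

The residual is now orthogonal to $V_n=W_n+\mathbb RH_n$, so $H_n$ minimizes the convex loss over $V_n$. Since $W_n\subset V_n\subset W_{n+1}$, these spaces form an increasing sieve. Thus (c) fails.

Finally, we estimate $K$. Let $z\in Z$ and $m=\max z$. Summing the inequalities $u(z_y)(m-z_y)\le U(m)-U(z_y)$ gives

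$$m-\langle\pi(z),z\rangle\le G\,U(m)/u(m). \tag{10}$$

This is bounded under (6). It is also bounded if $U$ is bounded below, because $m$ is then bounded on $Z$.

If $u(-\infty)>0$, every $m\ge0$ has a $w\le0$ with $z=(m,\dots,m,w)\in Z$. Since $U(m)\le-U(w)\le u(0)|w|$, we obtain

$$m-\langle\pi(z),z\rangle\ge\frac{u(-\infty)|w|}{G\,u(m)}\ge\frac{u(-\infty)}{G\,u(0)}\cdot\frac{U(m)}{u(m)}.$$

Hence (a) implies (6). □

### 3.2 Calibration for the multi-class case

We next bound the excess error by the regret. Optimal bounds are known to arise from convex envelopes of pointwise calibration functions [4, 7]. For the constant volume loss, the conjugate of this envelope can be read from the bias at a tie. Define

$$Z_0=\{z\in Z:z_1=z_2=\max z\},\qquad \Phi(s)=\sup_{z\in Z_0}b(z+sd),\qquad \psi(\varepsilon)=\sup_{s\ge0}\{s\varepsilon-\Phi(s)\}.$$

Lemma 1 gives $0\le\Phi(s)\le s$ for $s\ge0$. Condition (2) is not needed in this subsection.

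**Theorem 2 (Optimal regret bound).** *For every distribution and every $H$,*

$$\psi(\mathcal E(H))\le R(H). \tag{11}$$

*The function $\psi$ is the largest nondecreasing lower semicontinuous function on $[0,1]$ with this property.*

**Proof.** Fix $p$ and $z$. By symmetry, suppose that $1$ is a Bayes label and $2$ is the predicted label. Exchange $z_1$ with the largest of the entries $z_k$, $k\ne2$, and then replace the first two entries by their mean. Neither operation decreases $\langle p,z\rangle$ or increases $b(z)$. After subtracting the bias, we obtain $\tilde z\in Z_0$ with $r(p,\tilde z)\le r(p,z)$.

Using $\tilde z+sd$ in the supremum defining $\sigma(p)$ gives

$$r(p,z)\ge s(p_1-p_2)-b(\tilde z+sd)\ge s(p_1-p_2)-\Phi(s).$$

When the prediction is a Bayes label, the corresponding inequality follows from $\Phi\ge0$. Integrating and optimizing over $s$ proves (11).

For optimality, take $z\in Z_0$ and $s>0$. On a one-point feature space, let $p=\pi(z+sd)$ and $H=z+\iota e_2$ with $\iota\downarrow0$. Then $\mathcal E(H)=p_1-p_2$ and $s\mathcal E(H)-R(H)\to b(z+sd)$. Hence the supremum of $s\mathcal E-R$ over all problems is $\Phi(s)$.

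Let $W(\varepsilon)$ be the infimum of $R$ over problems with a finite feature space and $\mathcal E\ge\varepsilon$. It is nondecreasing and vanishes for $\varepsilon\le0$. Mixing problems on disjoint spaces shows that it is convex. Its conjugate is $\Phi$ on $[0,\infty)$ and $+\infty$ elsewhere, so its lower semicontinuous envelope is $\psi$. Every nondecreasing function satisfying (11) is at most $W$, which proves the claim. □

Following the definition in [6], call the loss *classification calibrated* if, for each probability vector $p$, restricting $z$ to predict a non-Bayes label strictly increases $\inf_z\{b(z)-\langle p,z\rangle\}$. For losses unbounded below, this differs from having a nontrivial regret bound. The next theorem settles both properties.

**Theorem 3 (Calibration).** *(i) We have $\psi(\varepsilon)>0$ for every $\varepsilon>0$ if and only if $G=2$, or $U$ is bounded below, or $\log u$ is uniformly continuous on $[0,\infty)$.*

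*(ii) The loss is classification calibrated if and only if $G=2$ or $U$ is bounded below.*

**Proof.** Let $I=\{z_1:z\in Z_0\}$. This set is bounded if $G=2$ or $U$ is bounded below. Otherwise $I=[0,\infty)$, since each $m\ge0$ has a $w\le0$ with $(m,m,w,\dots,w)\in Z_0$. Put

$$\omega(s)=\sup_{m\in I}\Big\{1-\frac{u(m-s)}{u(m+s)}\Big\}.$$

We claim that

$$\Phi(s)\le s\,\omega(2s),\qquad\text{and}\qquad\Phi(s)\ge\frac{s}{2G}\,\omega(s/2)\quad\text{if }I=[0,\infty). \tag{12}$$

For the upper bound, let $t=s\,\omega(2s)$, $z\in Z_0$ and $m=z_1$. Then

$$U(m+s-t)-U(m)\le(s-t)u(m+2s)\le s\,u(m-2s)\le U(m)-U(m-s-t).$$

The remaining entries of $z+sd-t\mathbf 1$ are at most those of $z$. Thus its volume is at most $0$, and (4) gives $b(z+sd)\le t$.

For the lower bound, let $t=\Phi(s)$. We may assume $t\le s/2$, since otherwise the bound is immediate. For $c\ge0$, take $z=(c+t,c+t,w,\dots,w)\in Z_0$. Applying (4) to $z+sd$ and subtracting the volume of $z$ gives

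$$\begin{aligned}U(c+s)+U(c-s)-2U(c)&\le2\{U(c+t)-U(c)\}+(G-2)\{U(w)-U(w-t)\}\\&\le G\,t\,u(c+s/2).\end{aligned}$$

The left side equals $\int_0^s\{u(c+v)-u(c-v)\}\,dv$, which is at least $\frac s2\{u(c+s/2)-u(c-s/2)\}$. This proves (12).

Now $\psi$ is positive at every $\varepsilon>0$ exactly when $\inf_{s>0}\Phi(s)/s=0$. If $I$ is bounded, then $\omega(0+)=0$. If $I=[0,\infty)$, then $\omega(0+)=0$ exactly when $\log u$ is uniformly continuous there. Since $\omega$ is nondecreasing, (12) proves (i).

If $U$ is bounded below, $\sigma$ is finite, and calibration follows from (i) and (11). Let $G=2$ and $p_1>p_2$. Averaging the two entries shows that $b(z)-\langle p,z\rangle\ge0$ when $z_2\ge z_1$. This expression is negative at $z=sd$ for small $s>0$, so the loss is calibrated.

In the remaining case, take $p=(2/3,1/3,0,\dots,0)$ and $(m,m,w,\dots,w)\in Z_0$. Adding $e_2$ to this vector gives the prediction $2$ and a loss of at most $1-m$. Both infima are therefore $-\infty$, and calibration fails. □

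**Remark 1.** Let $G\ge3$. Each of the following two functions satisfies (2), so Theorem 2 of [3] applies to it at every positive posterior vector.

- For $U(z)=\exp(e^z)+z-e$, restricted minimizers are consistent for positive posteriors. However, there are problems with arbitrarily small regret and excess error bounded away from $0$.
- For $u(z)=1+\log(1+e^z)$, a nontrivial regret bound holds. However, restricted minimizers can be inconsistent for a positive posterior.

## 4 Eta-loss and Eta-Boost.M

In our normalization, the Eta-loss is generated by

$$U(z)=(1-\eta)(e^z-1)+\eta z,\qquad0\le\eta<1.$$

Condition (2) holds and $\log u$ is $1$-Lipschitz. Since $U(m)\le e^m-1$, (10) gives $K\le G/(1-\eta)$.

For $\eta>0$, we have $\inf L=-\infty$ whenever $\mathrm E\log(1/p_{\min})=\infty$. To see this, let $m=\min\{M,\log(1/p_{\min})\}$. Take $z\in Z$ with an entry $w$ at a least likely label and $m$ elsewhere. Then $|w|\le Ge^m/\eta$ and $\langle p,z\rangle\ge m/2-G/\eta$, and we let $M\to\infty$. Thus the model (1) includes problems to which arguments based on a finite infimum do not apply.

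### 4.1 Comparison with the binary case

**Theorem 4.** *For $G\ge3$ and every $\eta\in[0,1)$, we have $\Phi(s)=\log\cosh s$ and*

$$\psi(\varepsilon)=\frac{1+\varepsilon}2\log(1+\varepsilon)+\frac{1-\varepsilon}2\log(1-\varepsilon).$$

*For $G=2$, $\Phi(s)$ is the root $t$ of $(1-\eta)(e^{-t}\cosh s-1)=\eta t$, and $\psi(\varepsilon)\sim\varepsilon^2/\{2(1-\eta)\}$ as $\varepsilon\to0$. In both cases $\psi(\varepsilon)\ge\varepsilon^2/2$.*

**Proof.** For $z\in Z_0$ with $z_1=m$, the volume of $z+sd-t\mathbf 1$ is

$$2(1-\eta)e^m(e^{-t}\cosh s-1)-2\eta t-\sum_{k\ge3}\{U(z_k)-U(z_k-t)\}. \tag{13}$$

It is nonpositive at $t=\log\cosh s$. Hence $\Phi(s)\le\log\cosh s\le s^2/2$ for all $G$.

Let $G\ge3$, $0\le t<\log\cosh s$ and $z=(m,m,w,\dots,w)$, and send $w\to-\infty$. If $\eta>0$, then $m\to\infty$, while the last two terms of (13) stay bounded. If $\eta=0$, those terms tend to $0$, while $m\ge0$. In both cases (13) is eventually positive, so $\Phi(s)>t$.

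For $G=2$, we have $Z_0=\{0\}$. Setting (13) to zero gives the stated equation and $\Phi(s)\sim(1-\eta)s^2/2$. The assertions on $\psi$ follow by conjugation. □

For $\eta=0$, this is the known logistic bound [15]. For $\eta>0$, the binary bound gains a factor $1/(1-\eta)$ near zero, and the gain disappears once there is a third class.

### 4.2 Posteriors with zero entries

Positivity cannot be removed from Theorem 1. For the Eta-loss, we can determine the order of the error caused by its failure.

**Corollary 1.** *Let $0<\eta<1$ and $\nu=q(p_{\min}=0)$. Every asymptotically stationary sequence satisfies*

$$\limsup_n\mathcal E(H_n)\le\nu+\sqrt{2G\nu/(1-\eta)}.$$

*For every $\nu\in(0,1/4]$, there are a distribution and a sieve of finite-dimensional linear spaces with minimizers satisfying $\mathcal E(H_n)\ge c\sqrt\nu$. Here $c>0$ depends only on $G$ and $\eta$.*

**Proof.** Theorem 4 and the Cauchy–Schwarz inequality give

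$$\mathcal E(H_n)\le q(B_M^c)+\sqrt{2\,\mathrm E[r(p,H_n);B_M]}.$$

Apply (7) and let $M\to\infty$ to obtain the upper bound.

For the lower bound, keep the construction on $[0,1)$ from Theorem 1. Since $\zeta$ is smooth near $\bar p$, (8) gives $c_\tau=O(\tau^2)$. We can therefore take $\tau=2c\sqrt\nu$ with $c_\tau<\nu$.

Replace the atoms by $a_0$, with mass $\nu$ and posterior $e_1$, and by $a_1,a_2,\dots$, with posterior $\bar p$ and positive masses summing to $1/2-\nu$. Put $S_n=\{a_k:k\ge n\}$. The atomic cells of $W_n$ are now the single atoms $a_1,\dots,a_{n-1}$, where we set $H_n=0$, and the set $\{a_0\}\cup S_n$.

Let $v$ move along the segment from the mean posterior of the last cell toward $e_1$. Set $H_n=z=\zeta(v)$ at $a_0$, and

$$H_n=z'=\zeta\big(\bar p-\nu(v-e_1)/q(S_n)\big)\quad\text{on }S_n.$$

The latter argument moves from the same mean toward $\bar p$, so it is positive. The residual has mean zero on the cell, and its contribution to $J$ is $\nu\langle v-e_1,z-z'\rangle$. This is initially $0$.

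As $v\to e_1$, we have $z'\to0$ and $z=(m,w,\dots,w)$ with $m\to\infty$ and $(G-1)\eta|w|\sim U(m)\sim u(m)$. Hence

$$\langle v-e_1,z\rangle=-\frac{(G-1)u(w)(m-w)}{u(m)+(G-1)u(w)}\longrightarrow-1.$$

Some $v$ therefore gives the contribution $-c_\tau$. Then $H_n$ minimizes $L$ over $W_n+\mathbb RH_n$ and has $\mathcal E(H_n)\ge\tau/2$. These spaces form a sieve because $q(S_n)\to0$. □

### 4.3 Large sample behavior of Eta-Boost.M

As in [3], a weak hypothesis $h(x)$ is the indicator vector of a set $f(x)$ of labels. We take $f(x)$ to be nonempty and proper. Let $\mathcal H$ be a countable class of such hypotheses with the following properties:

- it is closed under $h\mapsto\mathbf 1-h$;
- each of its $G$ coordinate classes has finite VC dimension;
- its span is dense in $L^1(q;\mathbb R^G)$ modulo functions of the form $c(x)\mathbf 1$.

Decision trees on $\mathbb R^k$ with at most $k+1$ leaves and rational thresholds have these properties for every $q$.

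Let $\mathrm E_n$ be the mean over the first $n$ terms of an i.i.d. sequence of examples, and put $L_n(H)=\mathrm E_n[b(H)-\langle e_Y,H\rangle]$. Starting from $H_0=0$, Eta-Boost.M selects $h_{t+1}$ attaining the edge

$$\gamma_t=\max_{h\in\mathcal H}\mathrm E_n\langle e_Y-\pi(H_t),h\rangle\in[0,1].$$

It then sets $H_{t+1}=H_t+\alpha_{t+1}h_{t+1}$, where $\alpha_{t+1}\ge0$ minimizes $L_n$ along this line. We write $\alpha_{t+1}=\infty$ if there is no minimizer.

We add a stopping rule. Choose $T_n\to\infty$ and $N_n\to\infty$ with $0<N_n\le n^{1/6}$, and put

$$A_t=\sum_{s\le t}\alpha_s,\qquad\Gamma_t=\gamma_t(1+A_t).$$

Let $T$ be the last index $t\le T_n$ with $A_t\le N_n$. The output $\hat H_n$ is an iterate $H_t$, $0\le t\le T$, with the smallest $\Gamma_t$. The use of the product of the edge and the accumulated step length goes back to Jones's analysis of projection pursuit [21].

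**Theorem 5 (Consistency).** *Let $G\ge2$ and $0\le\eta<1$. For every distribution with a positive posterior, almost surely,*

$$\mathrm E\|\pi(\hat H_n)-p\|_1\to0\qquad\text{and}\qquad\mathcal E(\hat H_n)\to0.$$

*In particular, this holds in the model (1) for any $p^\circ$ and any $\delta>0$.*

**Proof.** Let $\mathcal B_n$ consist of the nonnegative combinations of members of $\mathcal H$ with total weight at most $n^{1/5}$, and put

$$\Delta_n=\sup_{H\in\mathcal B_n}|L_n(H)-L(H)|+\sup_{H,g\in\mathcal B_n}\big|(\mathrm E_n-\mathrm E)\langle\pi(H)-e_Y,g\rangle\big|.$$

By Lemma 3 in Appendix B, we may fix a sample sequence on which $\Delta_n\to0$. We take $n$ large throughout. Closure under complements gives

$$\Big|\mathrm E_n\Big\langle\pi(H_t)-e_Y,\sum_jc_jg_j\Big\rangle\Big|\le\gamma_t\sum_j|c_j|\qquad(g_j\in\mathcal H). \tag{14}$$

First, we show that there is a constant $C\ge1$, independent of $n$ and $t$, with

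$$\alpha_{t+1}\le C(1+\Gamma_t)\qquad(t\le T). \tag{15}$$

Let $\mu=\mathrm E\,p_{\min}>0$, and choose $\theta>0$ with $q(p_{\min}<\theta)\le\mu/4$. By the definition of $K$ and (14),

$$\mathrm E[p_{\min}\operatorname{osc}H_t]\le\mathrm E[\max H_t-\langle p,H_t\rangle]\le K+\Gamma_t+1.$$

For $D=4(K+\Gamma_t+1)/(\theta\mu)$, Markov's inequality gives $q(\operatorname{osc}H_t>D)\le\mu/2$.

Put $\bar\alpha=D+4K/\mu$, $h=h_{t+1}$ and $H'=H_t+\bar\alpha h$. Since $\Gamma_t\le1+N_n$, we have $H'\in\mathcal B_n$. Where $\operatorname{osc}H_t\le D$, each label not selected by $h$ has an entry of $H'$ at least $4K/\mu$ below the maximum. By the definition of $K$, these labels have total probability at most $\mu/4$ under $\pi(H')$. Hence

$$\mathrm E\langle\pi(H'),h\rangle\ge1-3\mu/4,\qquad\text{whereas}\qquad\mathrm E\langle p,h\rangle\le1-\mu.$$

The derivative of $L_n(H_t+\alpha h)$ at $\bar\alpha$ is thus at least $\mu/4-\Delta_n>0$. So $\alpha_{t+1}\le\bar\alpha$, which proves (15).

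Second, we show that $\min_{t\le T}\Gamma_t\to0$. Suppose that this minimum is at least $\varepsilon\in(0,1]$ along a subsequence.

Then $A_T\to\infty$ along it. Indeed, if $T<T_n$, (15) gives $N_n<A_T+C(2+A_T)$. If $T=T_n$, Lemma 2 in Appendix A gives $\alpha_{t+1}\ge\varepsilon/(1+A_t)$, and so $(1+A_T)^2\ge2\varepsilon T_n$.

By Lemma 2 and (15), for $t<T$,

$$L_n(H_t)-L_n(H_{t+1})\ge\frac{\gamma_t\alpha_{t+1}}{43C(1+\Gamma_t)}\ge\frac{\varepsilon}{86C}\cdot\frac{\alpha_{t+1}}{1+A_t}\ge\frac\varepsilon{86C}\log\frac{1+A_{t+1}}{1+A_t}.$$

Since $L_n(0)=0$, summation yields

$$L(H_T)\le-\frac\varepsilon{86C}\log(1+A_T)+\Delta_n. \tag{16}$$

On the other hand, the vector $z=H_T(x)-b(H_T(x))\mathbf 1\in Z$ has entries at least $-A_T$. As $U(v)\ge v$ for all real $v$, its maximum $m$ satisfies $(1-\eta)(e^m-1)\le U(m)\le GA_T$. Also $\langle p,z\rangle\le\min\{\sigma(p),m\}$. Therefore

$$L(H_T)\ge-\mathrm E\min\Big\{\sigma(p),\ \log\Big(1+\frac{GA_T}{1-\eta}\Big)\Big\}.$$

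By Lemma 1, $\sigma(p)$ is finite almost everywhere. Dominated convergence shows that the last expectation is $o(\log A_T)$, contradicting (16).

Finally, let $g=\sum_jc_jg_j$ be in the span of $\mathcal H$. By (14),

$$\mathrm E\langle\pi(\hat H_n)-p,\;\hat H_n-g\rangle\le\Big(\min_{t\le T}\Gamma_t+\Delta_n\Big)\Big(1+\sum_j|c_j|\Big)\longrightarrow0.$$

The residual is bounded and orthogonal to $\mathbf 1$, so the density assumption shows that $(\hat H_n)$ is asymptotically stationary. Theorem 1 and (5) complete the proof. □

**Remark 2.** For an arbitrary distribution, replace each training label independently by a uniform label with probability $1/2$. The resulting posterior is positive, and every excess error is halved. With this preprocessing, Theorem 5 gives Bayes consistency for all distributions.

## 5 Conclusions

We extended the Bayes optimality theorem of [3] to restricted and approximate minimizers. For positive posteriors, under (2), the first extension holds exactly when $K<\infty$. For the second, we found the optimal regret bound and the exact condition under which it is nontrivial. The Eta-loss satisfies both conditions, and Eta-Boost.M is consistent under any positive mislabeling probability, even when the infimum of its loss is $-\infty$.

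Theorem 5 gives no rate of convergence. Corollary 1 shows that restricted minimizers can fail when the posterior has zero entries. Whether Eta-Boost.M itself can fail there, without the preprocessing of Remark 2, is not decided here.

## Appendix A: Line search property of the Eta-loss

The following argument is of the self-concordance type used for logistic regression in [22].

**Lemma 2.** *If $\alpha_{t+1}<\infty$, then*

$$\alpha_{t+1}\ge\gamma_t\qquad\text{and}\qquad L_n(H_t)-L_n(H_{t+1})\ge\gamma_t\min\{\alpha_{t+1},1\}/43.$$

**Proof.** Put $v_y=z_y+\alpha h_y-b(z+\alpha h)$ and $\pi=\pi(z+\alpha h)$. Differentiating the volume condition twice gives

$$\frac{\partial^2}{\partial\alpha^2}b(z+\alpha h)=\frac{\sum_yu'(v_y)(h_y-\langle\pi,h\rangle)^2}{\sum_yu(v_y)}\le\|h\|_\infty^2, \tag{17}$$

where we used $u'\le u$. This holds for every $h\in\mathbb R^G$.

For a weak hypothesis, $|\partial v_y/\partial\alpha|\le1$. Thus $\log u'(v_y)$ and the logarithm of any nonempty sum of the $u(v_y)$ are $1$-Lipschitz in $\alpha$. Moreover, $|h_y-\langle\pi,h\rangle|$ is a ratio of two such sums. Each of the $G$ terms in (17) therefore has a $6$-Lipschitz logarithm.

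Let $\phi(\alpha)=L_n(H_t+\alpha h_{t+1})$, $a=\alpha_{t+1}$ and $\beta=\min\{a,1\}$. Then $\gamma_t=\int_0^a\phi''\le a$, and

$$\int_0^{\beta/2}\phi''\le e^3\int_{\beta/2}^{\beta}\phi''.$$

Since $\phi'(a)=0$,

$$\phi(0)-\phi(a)=\int_0^a\alpha\,\phi''(\alpha)\,d\alpha\ge\frac\beta2\int_{\beta/2}^a\phi''\ge\frac{\beta\gamma_t}{2(1+e^3)}\ge\frac{\beta\gamma_t}{43}.\qquad\square$$

## Appendix B: Uniform deviation of the loss and its gradient

**Lemma 3.** *$\Delta_n\to0$ almost surely.*

**Proof.** Put $A=n^{1/5}$. Members of $\mathcal B_n$ take values in $[0,A]^G$. For arguments in this cube, the maps $z\mapsto b(z)-z_y$ and $(z,z')\mapsto\langle\pi(z)-e_y,z'\rangle$ are bounded by $A$. By (17), they are $O(A)$-Lipschitz. We extend them to the whole space by projection onto the cube.

Let $\epsilon_i$ and $\epsilon_{ik}$ be independent uniform signs. For maps $\phi_i$ that are $\lambda$-Lipschitz in the Euclidean norm, the vector contraction inequality [23] states that

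$$\mathrm E_\epsilon\sup_f\sum_i\epsilon_i\phi_i(f(x_i))\le\sqrt2\,\lambda\,\mathrm E_\epsilon\sup_f\sum_{i,k}\epsilon_{ik}f_k(x_i).$$

A class of indicators with VC dimension $V\ge1$ has Rademacher average $O(\sqrt{V/n})$ [24], and taking convex hulls preserves this bound. Each coordinate class of $\mathcal B_n$ therefore has Rademacher average $O(A/\sqrt n)$. By symmetrization, the mean of $\Delta_n$ is $O(A^2/\sqrt n)=O(n^{-1/10})$.

Replacing one example changes $\Delta_n$ by at most $4A/n$. By the bounded differences inequality [24], $\Delta_n$ exceeds its mean by $\varepsilon$ with probability at most $\exp\{-\varepsilon^2n/(8A^2)\}$. These probabilities are summable, and the Borel–Cantelli lemma applies. □

## References

[1] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.

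[2] N. Murata, T. Takenouchi, T. Kanamori and S. Eguchi. Information geometry of U-Boost and Bregman divergence. *Neural Computation*, 16, 2004.

[3] T. Takenouchi, S. Eguchi, N. Murata and T. Kanamori. Robust boosting algorithm against mislabeling in multiclass problems. *Neural Computation*, 20, 2008.

[4] P. L. Bartlett, M. I. Jordan and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101, 2006.

[5] T. Zhang. Statistical analysis of some multi-category large margin classification methods. *Journal of Machine Learning Research*, 5, 2004.

[6] A. Tewari and P. L. Bartlett. On the consistency of multiclass classification methods. *Journal of Machine Learning Research*, 8, 2007.

[7] I. Steinwart. How to compare different loss functions and their risks. *Constructive Approximation*, 26, 2007.

[8] M. Blondel, A. F. T. Martins and V. Niculae. Learning with Fenchel–Young losses. *Journal of Machine Learning Research*, 21, 2020.

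[9] A. Nowak-Vila, F. Bach and A. Rudi. A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958, 2019.

[10] M. Blondel. Structured prediction with projection oracles. arXiv:1910.11369, 2019.

[11] Y. Wang and C. Scott. Unified binary and multiclass margin-based classification. *Journal of Machine Learning Research*, 25, 2024.

[12] B. Ávila Pires and C. Szepesvári. Multiclass classification calibration functions. arXiv:1609.06385, 2016.

[13] Z. Tan and X. Zhang. On loss functions and regret bounds for multi-category classification. *IEEE Transactions on Information Theory*, 68, 2022.

[14] H. Bao and A. Takatsu. Proper losses regret at least 1/2-order. arXiv:2407.10417, 2024.

[15] A. Mao, M. Mohri and Y. Zhong. Cross-entropy loss functions: theoretical analysis and applications. *International Conference on Machine Learning*, 2023.

[16] Y. Cao, H. Bao, L. Feng and B. An. Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. arXiv:2505.09432, 2025.

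[17] T. Zhang and B. Yu. Boosting with early stopping: convergence and consistency. *Annals of Statistics*, 33, 2005.

[18] P. L. Bartlett and M. Traskin. AdaBoost is consistent. *Journal of Machine Learning Research*, 8, 2007.

[19] M. Telgarsky. Boosting with the logistic loss is consistent. *Conference on Learning Theory*, 2013.

[20] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

[21] L. K. Jones. On a conjecture of Huber concerning the convergence of projection pursuit regression. *Annals of Statistics*, 15, 1987.

[22] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 2010.

[23] A. Maurer. A vector-contraction inequality for Rademacher complexities. *Algorithmic Learning Theory*, 2016.

[24] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
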